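\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lite}{\textsc{LITE}}

\title{Simplifying the River-Valley Analysis of LITE\\ through a Flat-Direction Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\lite{} speeds up language model pre-training by raising the learning rate and the Hessian damping along flat directions. Its main guarantee, due to Zhu et al., says that the continuous-time dynamics approaches the river of a river-valley landscape and that its projection follows an accelerated flow on the river. The original proof takes ten lemmas and relies on Falconer's theorem on limit maps and on Wedin's $\sin\Theta$ theorem. We give a proof in four short lemmas that uses only linear algebra and basic ODE theory. Adding a multiple of the flat projection to the linearized projection flow makes it a contraction, which gives the differentiability of the projection and the estimate of its Jacobian together. We then compare the river momentum directly with the flat part of the true momentum. The resulting bounds are also stronger. If the sharp subspace and the preconditioner vary at rate $\eps$, the residual distance to the river is $O(\eps)$ instead of $O(\eps^{1/2})$, and the tracking error is $O(\eps)$ from time zero. All constants are independent of the time horizon.
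\end{abstract}

\section{Introduction}

The pre-training loss of a language model has a few sharp directions and many flat ones. The river-valley model \cite{wen} describes it as a steep valley whose floor, the \emph{river}, carries the long-term progress. Zhu et al.\ \cite{lite} designed \lite{} to move faster along this floor. Their main theorem \cite[Theorem 1]{lite} has two parts. The trajectory is \emph{attracted} to the river, and its image under a projection map $\Phi$ \emph{tracks} a momentum flow on the river.

Both statements are natural, but their proof is long, for two reasons:
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{The projection is an infinite-time limit.} Its smoothness is imported from Falconer's theorem \cite{falconer}. Its Jacobian is then estimated by coupled differential inequalities, and the tangent space of the river is located by a further perturbation argument.
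\item \textbf{Attraction and tracking are coupled.} The attraction estimate involves the true momentum, whereas the theorem is stated in terms of the river momentum. Passing from one to the other takes nested integral inequalities and a Gr\"onwall step.
\end{enumerate}
This leads to two questions:
\begin{itemize}[leftmargin=1.5em]
\item Can one elementary argument supply all the geometry that is needed?
\item Can attraction be settled first, so that tracking follows by substitution?
\end{itemize}

We answer both, with the following \textbf{contributions}:
\begin{itemize}[leftmargin=1.5em]
\item We use a \textbf{flat-direction shift} to obtain a formula for $\nabla\Phi$, proving its existence at the same time. The tangent space of the river and the gradient of the height above the river follow in a few lines (Lemma \ref{lem:jac}).
\item We give a \textbf{decoupled analysis of the dynamics}. One small extra term in the energy makes the attraction estimate depend only on the gradient on the river (Lemma \ref{lem:attract}). Tracking then follows from two uses of a bound on exponential averages (Lemma \ref{lem:track}).
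\item We obtain the \textbf{full theorem with sharper bounds} (Theorem \ref{thm:main}), under weaker smoothness assumptions. No result of \cite{lite} is used.
\end{itemize}

\section{Related Work}

\paragraph{Training Dynamics in River-Valley Landscapes.}
Wen et al.\ \cite{wen} introduced the model for a one-dimensional river and proved tracking results for gradient flow and (stochastic) gradient descent. Lu et al.\ \cite{lu} treat discrete heavy-ball momentum on such a river, assuming a small third derivative. The closest work is \cite{lite}, which allows rivers of any dimension, a varying preconditioner and Hessian damping. We know of no other proof of its theorem. We keep its estimates along the projection flow and the main part of its energy. Appendix \ref{app:compare} says what is reused.

\paragraph{Regularity of Limit Maps.}
The usual reference for the smoothness of the end-point map of a flow is Falconer \cite{falconer}, whose theorem rests on invariant manifold theory. It is used in this way in \cite{lite,boumal,shalova}. A direct argument for the limit map of alternating projections appears in \cite{chen}. Only one derivative is needed here, and we obtain it from the variational equation.

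\section{Preliminary}

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $F\succ0$, put $\langle u,v\rangle_F=u^\top Fv$ and $\|u\|_F^2=\langle u,u\rangle_F$. The derivative of a map $A$ in direction $u$ is $\nabla A[u]$. Both $a=O(b)$ and $|a|\lesssim b$ mean $|a|\le Cb$. A \emph{constant}, such as $C$, depends only on the numbers
\[
L,\ G,\ \lambda,\ \lambda_F,\ \rho,\ \alpha,\ \beta_1,\ \beta_2,\ \chi,\ \eta_0
\]
introduced below. In particular, it is independent of $\eps$, the time, the horizon, the initial point and the dimension.

\paragraph{The \lite{} Dynamics.}
Let $f$ be a loss and $F(w)\succ0$ a preconditioner on an open set $U\subset\mathbb{R}^p$. Let $P(w)$ be the Euclidean projection onto the \emph{sharp subspace}, spanned by the top $d_s$ eigenvectors of $\nabla^2f(w)$. Let $Q=I-P$ be the flat projection. With $F,P,Q,\nabla f$ evaluated at $w_t$, the dynamics of \cite{lite} is
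\begin{equation}\label{eq:lite}
\begin{cases}
\dot w_t=-\eta_tF^{-1}P\,(m_t+\beta_1\nabla f)-\chi\eta_tF^{-1}Q\,(m_t+\beta_2\nabla f),\\
\dot m_t=-\alpha m_t+\nabla f,\qquad m_0=0.
\end{cases}
\end{equation}
Here $\alpha>0$, $\chi\ge1$, $\beta_2\ge\beta_1\ge0$ and $\eta_t\ge0$.

\section{Theoretical Analysis of the \lite{} Dynamics}

We work under Assumptions 1 and 2 of \cite{lite}, with analyticity and smoothness relaxed to finite differentiability. Our $P$ and $\lambda$ are called $P_s$ and $\lambda_{H_F,s}$ there.

\begin{assumption}[River]\label{ass:river}
On $U$, the loss $f$ is $C^2$, and $P$ and $F$ are $C^1$. The sharp subspace has a basis of common eigenvectors of $\nabla^2f$ and $F$. The river $\R=\{w\in U:P(w)\nabla f(w)=0\}$ is a submanifold of dimension $p-d_s$. For every $w\in U$, the projection flow
\[
\frac{d}{d\tau}\psi_\tau(w)=-(PF^{-1}\nabla f)(\psi_\tau(w)),\qquad\psi_0(w)=w,
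\]
stays in $U$ and has a limit $\Phi(w)\in U$ as $\tau\to\infty$.
\end{assumption}

The limit is an equilibrium, so $\Phi$ maps $U$ to $\R$, and it fixes every point of $\R$. For $z\in\R$, let $P_\R(z)$ be the $F(z)$-orthogonal projection onto $T_z\R$.

\begin{assumption}[Bounds, Slow Variation and Confinement]\label{ass:reg}
There are $L,G,\lambda,\lambda_F,\rho>0$ and $\eps\ge0$ such that:
\begin{enumerate}[leftmargin=1.5em]
\item On $U$ we have $|\nabla^2f|\le L$, $\lambda_FI\preceq F\preceq\rho I$ and $\|\nabla f\|_{F^{-1}}\le G$. The eigenvalues of $F^{-1/2}\nabla^2f\,F^{-1/2}$ on the sharp subspace are at least $\lambda$.
\item On $U$, both $\|\nabla P[u]v\|_F$ and $\|\nabla F[u]v\|_{F^{-1}}$ are at most $(\eps/G)\|u\|_F\|v\|_F$ for all $u,v$.
\item The trajectory $w_t$ of \eqref{eq:lite} lies in $U$ for $0\le t\le T_{\max}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
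Let Assumptions \ref{ass:river} and \ref{ass:reg} hold, with $\dot\eta_t\le0$. Put
\[
\iota_t=\min\{\alpha/2,\ \lambda\beta_1\eta_t\},\qquad K(t)=\exp\Big(-\int_0^t\iota_\tau\,d\tau\Big).
\]
There is a constant $\eps_0\in(0,1]$ such that, for $\eps\le\eps_0$ and $t\le T_{\max}$, the point $z_t=\Phi(w_t)$ satisfies
\begin{equation}\label{eq:attract}
|w_t-z_t|^2\lesssim K(t)+\eps^2
\end{equation}
and evolves by
\begin{equation}\label{eq:river}
\begin{cases}
\dot z_t=-\eta_t\big(\chi P_\R(z_t)F(z_t)^{-1}(s_t+\beta_2\nabla f(z_t))+\epsilon_{z,t}\big),\\
\dot s_t=-\alpha s_t+\nabla f(z_t),\qquad s_0=0.
\end{cases}
\end{equation}
With $b_t=\|P_\R(z_t)F(z_t)^{-1}\nabla f(z_t)\|_{F(z_t)}^2+\|P_\R(z_t)F(z_t)^{-1}s_t\|_{F(z_t)}^2$, the error obeys
\begin{equation}\label{eq:track}
\|\epsilon_{z,t}\|_{F(z_t)}^2\lesssim\eps^2\min\Big\{1,\ K(t)+b_t+\int_0^t\frac{K(t)}{K(\tau)}\,b_\tau\,d\tau\Big\}.
\end{equation}
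\end{theorem}

Lemmas \ref{lem:attract} and \ref{lem:track} prove the two parts. Since $\eps\le1$, the theorem contains \cite[Theorem 1]{lite}, where the right-hand sides of \eqref{eq:attract} and \eqref{eq:track} are
\[
K(t)+\eps\qquad\text{and}\qquad K(t)+\eps^2b_t+\eps\int_0^t\frac{K(t)}{K(\tau)}\,b_\tau\,d\tau .
\]

\begin{remark}[The memory kernel]
The main text of \cite{lite} writes the kernel as $K(\tau-t)$, with a negative argument. The precise statement, \cite[Lemma 11]{lite}, has $\exp(-\int_\tau^t\iota_\sigma d\sigma)=K(t)/K(\tau)$, which is the form used here. For a constant learning rate it equals $K(t-\tau)$.
\end{remark}

\paragraph{Intuition from a straight river.}
Suppose $P$ and $F$ are constant. Then the projection flow changes neither $Qw$ nor $Q\nabla f$, so $\nabla\Phi=Q$ and $\nabla f(z_t)=Q\nabla f(w_t)$. It follows that $s_t=Qm_t$, and the tracking error vanishes however far $w_t$ is from the river. The proof shows that these three identities hold up to $O(\eps)$ in general.

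\medskip
For completeness we also recover the companion result on the unperturbed flow, \cite[Theorem 2]{lite}.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:river} and \ref{ass:reg} hold, with $\dot\eta_t\le0$ and $\beta_2>0$. There is a constant $\eps_1>0$ such that, for $\eps\le\eps_1$, every solution of \eqref{eq:river} on $[0,T]$ with $\epsilon_{z,t}\equiv0$ satisfies
\[
\int_0^T\eta_t\Big(\beta_2\|P_\R(z_t)F(z_t)^{-1}\nabla f(z_t)\|_{F(z_t)}^2+\alpha\|s_t\|_{F(z_t)^{-1}}^2\Big)dt\le\frac{2(f(z_0)-\inf f)}{\chi}.
\]
\end{theorem}

The momentum is measured in the norm of $F^{-1}$, as in the proof in \cite{lite}. The norm $\|s_t\|_F$ in the statement there is a misprint (Remark \ref{rem:norm}).

\section{Conclusion}

The river-valley guarantee for \lite{} follows from one estimate for a linear ODE, one energy inequality and one bound on exponential averages. Like the original theorem, ours concerns deterministic continuous-time dynamics with a preconditioner that preserves the sharp subspace exactly. Discrete steps, gradient noise and approximate alignment are not covered.

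\appendix

\section{More Related Works}\label{app:compare}

\paragraph{Ideas taken from earlier work.}
The original proof consists of Lemmas 2--11 of \cite{lite}. The decay estimate and the height bounds in our Lemma \ref{lem:flow} are versions of its Lemmas 4 and 5. Its Lemma 6 already observes that the flat part of the Jacobian has an exponentially small derivative. The energy $E$ below is the Lyapunov function of its Lemma 7, and our proof of Theorem \ref{thm:rate} follows its Lemma 12. We reprove all of these. Two further devices are classical: making an operator invertible by adding a projection onto its kernel, as in Lyapunov--Schmidt theory, and comparing two orthogonal projections through adjoints (see \cite[Chapter I]{kato}).

\paragraph{Comparison with the original proof.}
Lemma \ref{lem:jac} replaces Lemmas 3, 6 and 8 of \cite{lite}, together with the theorems of Falconer and Wedin. The Lipschitz estimates of its Lemma 9, which integrate over line segments, are not needed because we compare $w$ with $\Phi(w)$ along the flow. The extra energy term and the comparison of $s_t$ with $Qm_t$, rather than with $m_t$, let Lemma \ref{lem:track} replace its Lemmas 10 and 11. This also avoids the factor $\exp(O(\eps t))$ produced by the Gr\"onwall step there.

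\section{Proof}

\paragraph{Notations.}
Assumptions \ref{ass:river} and \ref{ass:reg} are in force, and $\eps$ is below a sufficiently small positive constant. Define on $U$
\[
g=\nabla f,\qquad X=F^{-1}Pg,\qquad x=\|X\|_F\le G,\qquad h=f-f\circ\Phi,\qquad S=\nabla X+\lambda Q .
\]
Thus $\psi_\tau$ is the flow of $-X$, the function $h$ is the height above the river, and $S$ is the shifted Jacobian. The projections $P$ and $Q$ commute with $F$ and $\nabla^2f$. In particular, they are also $F$-orthogonal. The norms $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{F^{-1}}$ agree up to constants, and the first derivatives of $P,Q,F,F^{-1}$ are $O(\eps)$.

\subsection{Landscape Analysis}

A prime denotes $d/d\tau$ along $\psi_\tau(w)$. By the product rule, $\nabla X=F^{-1}\nabla^2f\,P+O(\eps)$. Hence, for $c\in\{0,\lambda\}$,
\[
\langle y,(\nabla X+cQ)y\rangle_F\ge\lambda\|Py\|_F^2+c\|Qy\|_F^2-C\eps\|y\|_F^2\ge(c-C\eps)\|y\|_F^2 .
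\]
These two facts give
\begin{equation}\label{eq:S}
S=O(1),\qquad S^{-1}=O(1),\qquad SQ=\lambda Q+O(\eps).
\end{equation}
Since $F'=O(\eps)$, a solution of $y'=-(\nabla X+cQ)y$ has $\frac12(\|y\|_F^2)'\le(\lambda/4-c)\|y\|_F^2$. Therefore
\begin{equation}\label{eq:lin}
\|y_\tau\|_F\le e^{(\lambda/4-c)(\tau-\sigma)}\|y_\sigma\|_F\qquad(\tau\ge\sigma).
\end{equation}

\begin{lemma}\label{lem:flow}
Let $w\in U$, $z=\Phi(w)$ and $x=x(w)$. Then $x(\psi_\tau(w))\le e^{-3\lambda\tau/4}x$, and
\begin{gather}
|w-z|^2\lesssim x^2\lesssim h(w)\le\frac{2}{3\lambda}x^2,\label{eq:height}\\
|F(w)-F(z)|+|Q(w)-Q(z)|+|Q(w)g(w)-g(z)|\lesssim\eps x.\label{eq:frozen}
\end{gather}
\end{lemma}

\begin{proof}
As $QX=0$, we have $X'=-(\nabla X)X=-SX$. So \eqref{eq:lin} with $c=\lambda$ gives the decay, and the path from $w$ to $z$ has length $O(x)$. From $|X'|\lesssim|X|$ we also get $|X(\psi_\tau(w))|\ge e^{-C\tau}|X(w)|$. Since $f'=-\|X\|_F^2$, we have $h(w)=\int_0^\infty x(\psi_\tau(w))^2\,d\tau$, and \eqref{eq:height} follows.

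Next, $Q\nabla^2f\,X=0$, so $(Qg)'=Q'g$. Thus $F'$, $Q'$ and $(Qg)'$ are all $O(\eps|X|)$. Integrating and using $Q(z)g(z)=g(z)$ gives \eqref{eq:frozen}.
\end{proof}

\begin{lemma}\label{lem:jac}
The map $\Phi$ is $C^1$. With $w,z,x$ as in Lemma \ref{lem:flow},
\[
\nabla\Phi(w)=Q(w)+O(\eps),\qquad\nabla h(w)=P(w)g(w)+O(\eps x),\qquad P_\R(z)=Q(z)+O(\eps).
\]
\end{lemma}

\begin{proof}
\emph{The Jacobian.} The matrix $J_\tau=\nabla\psi_\tau(w)$ solves $J'=-(\nabla X)J$ with $J_0=I$. By \eqref{eq:lin} with $c=0$, we have $|J_\tau|\lesssim e^{\lambda\tau/4}$. Differentiating $QX=0$ gives $Q\nabla X=O(\eps|X|)$. So the flat part $Y_\tau=Q(\psi_\tau(w))J_\tau$ satisfies
\[
Y'=(Q'-Q\nabla X)J=O(\eps|X|\,|J|)=O(\eps x\,e^{-\lambda\tau/2}).
\]
Hence $Y_\tau$ converges uniformly in $w$. By $Y_0=Q(w)$ and \eqref{eq:frozen}, its limit is
\begin{equation}\label{eq:Y}
Y_\infty=Q(z)+O(\eps x).
\end{equation}
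Now write the equation for $J$ as $J'=-SJ+\lambda Y$, and set
\[
J_\infty=\lambda S(z)^{-1}Y_\infty .
\]
Then $(J-J_\infty)'=-S(J-J_\infty)+u$, where $u_\tau=\lambda Y_\tau-S(\psi_\tau(w))J_\infty$ is bounded. By Lemma \ref{lem:flow}, $\psi_\tau\to\Phi$ uniformly, so $\Phi:U\to U$ is continuous. As $S$ is continuous, $u_\tau\to0$ locally uniformly in $w$. Variation of constants and \eqref{eq:lin} with $c=\lambda$ give
\[
|J_\tau-J_\infty|\lesssim e^{-3\lambda\tau/4}+\int_0^\tau e^{-3\lambda(\tau-\sigma)/4}|u_\sigma|\,d\sigma\longrightarrow0,
\]
again locally uniformly. So $\Phi$ is $C^1$ and $\nabla\Phi(w)=J_\infty$. By \eqref{eq:S}, \eqref{eq:Y} and \eqref{eq:frozen}, this equals $Q(z)+O(\eps)=Q(w)+O(\eps)$.

\emph{The height.} We have $Q(z)\nabla\Phi(w)=\lim Y_\tau=Y_\infty$ and $g(z)=Q(z)g(z)$. Hence, by \eqref{eq:Y} and \eqref{eq:frozen},
\[
\nabla(f\circ\Phi)(w)=Y_\infty^\top g(z)=g(z)+O(\eps x)=Q(w)g(w)+O(\eps x).
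\]
Subtracting this from $g(w)$ gives the formula for $\nabla h$.

\emph{The tangent space.} Since $\Phi$ maps into $\R$ and fixes it, at $z$ we have $P_\R\nabla\Phi=\nabla\Phi$ and $\nabla\Phi\,P_\R=P_\R$. Substituting $\nabla\Phi=Q+O(\eps)$ gives $P_\R Q=Q+O(\eps)$ and $QP_\R=P_\R+O(\eps)$. Taking the $F$-adjoint of the second relation gives $P_\R Q=P_\R+O(\eps)$. Thus $P_\R=Q+O(\eps)$.
\end{proof}

On $\R$ the vector $F^{-1}g$ is fixed by $Q$, so $r:=P_\R F^{-1}g=F^{-1}g+O(\eps|g|)$. For small $\eps$ it follows that
\begin{equation}\label{eq:r}
|g|\lesssim|r|\qquad\text{and}\qquad F^{-1}g=r+O(\eps|r|)\qquad\text{on }\R.
\end{equation}

\subsection{Dynamics Analysis}

In Lemmas \ref{lem:attract} and \ref{lem:track}, functions without an argument are evaluated at $w_t$, and $z=z_t$. Write \eqref{eq:lite} as $\dot w=-\eta v$, with
\[
v=F^{-1}P(m+\beta_1g)+\chi F^{-1}Q(m+\beta_2g),
\]
and put $N=|g|+|m|$. Since $g$ is bounded and $m_t=\int_0^te^{-\alpha(t-\tau)}g(w_\tau)\,d\tau$, we have $|v|\lesssim N\lesssim1$. So the time derivatives of $P$, $Q$ and $F^{-1}$ are $O(\eps)$. Splitting $g=Pg+Qg$ and using \eqref{eq:frozen} also gives
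\begin{equation}\label{eq:g}
|g|^2\lesssim x^2+|g(z)|^2 .
\end{equation}

\begin{lemma}[Attraction]\label{lem:attract}
In the setting of Theorem \ref{thm:main},
\[
|w_t-z_t|^2\lesssim x(w_t)^2\lesssim K(t)+\eps^2\int_0^t\frac{K(t)}{K(\tau)}\,\iota_\tau|g(z_\tau)|^2\,d\tau\lesssim K(t)+\eps^2 .
\]
\end{lemma}

\begin{proof}
The first inequality is in \eqref{eq:height}. The last holds because $g$ is bounded and $\int_0^t\iota_\tau K(t)/K(\tau)\,d\tau=1-K(t)$. If $\beta_1=0$, then $K\equiv1$ and the middle one follows from $x\le G$. So let $\beta_1>0$. Then $\eta_t\lesssim\iota_t$, because $\eta_t\le\eta_0$.

Put $y=\|Pm\|_{F^{-1}}$. The formula for $\nabla h$ and the product rule give
\[
\dot h=-\eta\big(m^\top X+\beta_1x^2+O(\eps xN)\big),\qquad
\frac{d}{dt}\frac{y^2}{2}=m^\top X-\alpha y^2+O(\eps yN).
\]
The terms $m^\top X$ cancel in the derivative of $E=h+\eta y^2/2$. By $\dot\eta\le0$ and Young's inequality, there is a constant $\kappa>0$ with
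\[
\dot E\le-\frac56\beta_1\eta x^2-\frac\alpha2\eta y^2+\frac\alpha2\kappa\eps^2\eta\big(|g|^2+|m|^2\big).
\]
To absorb the term in $|m|^2$, set $V=E+\kappa\eps^2\eta|m|^2$. Since $\frac{d}{dt}|m|^2\le-\alpha|m|^2+|g|^2/\alpha$, we get
\[
\dot V\le-\frac56\beta_1\eta x^2-\frac\alpha2(V-h)+C\eps^2\eta|g|^2 .
\]
By \eqref{eq:g}, for small $\eps$ the last term is at most $\frac16\beta_1\eta x^2+C\eps^2\iota|g(z)|^2$. By \eqref{eq:height}, $\frac23\beta_1\eta x^2\ge\lambda\beta_1\eta h$. As $h\ge0$ and $V-h\ge0$, we conclude that
\[
\dot V\le-\iota V+C\eps^2\iota|g(z)|^2 .
\]
Integrate this inequality, and use $V_0=h(w_0)\lesssim1$ and $x^2\lesssim h\le V$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
In the setting of Theorem \ref{thm:main}, \eqref{eq:river} holds with an error that satisfies \eqref{eq:track}.
\end{lemma}

\begin{proof}
Define $s_t$ by the second line of \eqref{eq:river}. By the chain rule, the first line holds with
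\[
\epsilon_{z,t}=\nabla\Phi\,v-\chi P_\R(z)F(z)^{-1}(s+\beta_2g(z)).
\]
Let $d=Qm-s$. By \eqref{eq:frozen} and $x\lesssim N$,
\begin{equation}\label{eq:d}
\dot d=-\alpha d+(Qg-g(z))+\dot Qm=-\alpha d+O(\eps N),\qquad d_0=0 .
\end{equation}
Lemma \ref{lem:jac} and \eqref{eq:frozen} give
\begin{gather*}
\nabla\Phi=Q+O(\eps),\qquad P_\R(z)F(z)^{-1}=F^{-1}Q+O(\eps),\\
s+\beta_2g(z)=Q(m+\beta_2g)-d+O(\eps N).
\end{gather*}
So both terms of $\epsilon_{z,t}$ equal $Qv=\chi F^{-1}Q(m+\beta_2g)$ up to $O(|d|+\eps N)$, and
\begin{equation}\label{eq:err}
|\epsilon_{z,t}|\lesssim|d|+\eps N .
\end{equation}
Since $N\lesssim1$, \eqref{eq:d} gives $|d|\lesssim\eps$. Hence $|\epsilon_{z,t}|\lesssim\eps$, which is the first bound in \eqref{eq:track}.

For the second, put $M_t=K(t)+\int_0^t\frac{K(t)}{K(\tau)}b_\tau\,d\tau$. Then $\dot M=-\iota M+b$ and $\iota\le\alpha/2$, so $M+b\lesssim\dot M+\alpha M$. Suppose that $\dot\xi=-\alpha\xi+u$, with $\xi_0=0$ and $|u|^2\le a(M+b)$ for some number $a\ge0$. By the Cauchy--Schwarz inequality,
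\begin{equation}\label{eq:avg}
|\xi_t|^2\le\frac1\alpha\int_0^te^{-\alpha(t-\tau)}|u_\tau|^2\,d\tau
\lesssim a\int_0^t\frac{d}{d\tau}\big(e^{-\alpha(t-\tau)}M_\tau\big)\,d\tau\le aM_t .
\end{equation}
By \eqref{eq:r}, $|g(z)|^2\lesssim b$. Lemma \ref{lem:attract} and \eqref{eq:g} therefore give $|g|^2\lesssim M+b$. Applying \eqref{eq:avg} to $\xi=m$ gives $N^2\lesssim M+b$. Applying it to $\xi=d$ then gives $|d|^2\lesssim\eps^2M$. By \eqref{eq:err}, $|\epsilon_{z,t}|^2\lesssim\eps^2(M_t+b_t)$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Evaluate all functions at $z_t$, and let $W=f-\inf f+\frac12\chi\eta\|s\|_{F^{-1}}^2$. (If $\inf f=-\infty$, there is nothing to prove.) As before, $s$ and $\dot z$ are $O(1)$. The matrix $P_\R F^{-1}$ is symmetric, and $g^\top r=\|r\|_F^2$. Hence
\[
\dot W\le-\chi\eta\Big(\beta_2\|r\|_F^2+\alpha\|s\|_{F^{-1}}^2-s^\top(F^{-1}g-r)-C\eps|s|^2\Big).
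\]
By \eqref{eq:r}, the last two terms are $O(\eps(|r|^2+|s|^2))$. For small $\eps$ we get $\dot W\le-\frac12\chi\eta(\beta_2\|r\|_F^2+\alpha\|s\|_{F^{-1}}^2)$. Integrate, and use $W_T\ge0$ and $W_0=f(z_0)-\inf f$.
\end{proof}

\begin{remark}[The norm of the momentum]\label{rem:norm}
The momentum bound can fail with $\|s_t\|_F$ in place of $\|s_t\|_{F^{-1}}$. Take $f(u_1,u_2)=u_1^2+u_2^2/2$, $U=\{f<1\}$, $d_s=1$, $F=3I$, $\eta\equiv3$ and $\alpha=\beta_1=\beta_2=\chi=1$. Then $f+|m|^2/2$ is non-increasing along \eqref{eq:lite}, and the assumptions hold with $\eps=0$ and any $T_{\max}$. From $z_0=(0,1)$ we get $s_t=(0,e^{-t}\sin t)$. So $\int_0^\infty\eta\|s_t\|_F^2\,dt=9/8$, whereas $2(f(z_0)-\inf f)/(\chi\alpha)=1$.
\end{remark}

\end{document}
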